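# The Exact Logarithmic Regret of Group Meritocratic Fairness in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear contextual bandit in which each of $K$ arms offers a candidate from its own sensitive group, and the fair choice is the candidate whose reward ranks highest within their group. Grazzi et al. (2022) introduced this problem and stated a fair pseudo-regret bound of order $\sqrt{dT}$. We determine the optimal regret instance by instance, including its leading constant. Under their assumptions, a greedy policy has expected fair pseudo-regret $(C^*+o(1))\log T$ for an explicit $C^*$. For Gaussian noise and bounded densities, no policy achieves a smaller constant throughout any neighbourhood of the instance. After a warm-up whose length does not depend on $T$, the same policy has regret $O(\log^2T)$ with high probability, with polynomial dependence on all problem parameters. We also show that the original Fair-Greedy policy asymptotically loses at least a factor of two, and that its published finite-time bound fails for large $K$.

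## 1 Introduction

Suppose that an employer fills one position per round and that the applicants come from groups whose performance cannot be measured on a common scale. Grazzi, Akhavan, Falk, Cella and Pontil [10] proposed to compare applicants by their *relative rank*, the fraction of their own group that they outperform. A policy is *group meritocratic fair* (GMF) if it always hires an applicant of highest relative rank. The employer knows neither the linear reward model nor the distributions of the groups, so some relative rank is lost while learning them. The total loss is the *fair pseudo-regret* $R_F(T)$.

The main theorem of [10] states that their Fair-Greedy policy has $R_F(T)=\tilde O(K^3+\sqrt{dT})$ with high probability. The hidden constants depend on a bound on the reward densities and on the conditioning of the contexts. Optimality and lower bounds are left open there.

We show that, under the same assumptions, the optimal regret is
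$$
(C^*+o(1))\log T,\qquad C^*=\frac{K-1}{2(K+1)}+\frac{\sigma^2}{2}\operatorname{tr}(H\Gamma^{+}).
$$
The first term is the cost of learning the distributions of the groups, and it depends only on $K$. The second is the cost of learning the reward model. Here $\sigma^2$ is the noise variance, $\Gamma$ is the second moment of the context hired by the GMF policy, and $H$ measures how an error in the model reorders candidates within a group.

**Contributions and Organization.** Sec. 2 discusses earlier work and Sec. 3 defines the problem and $C^*$. Sec. 4 presents our policy and a counterexample to the finite-time bound of [10]. Sec. 5 contains a polylogarithmic high-probability bound (Theorem 1) and the exact asymptotic regret (Theorem 2). Sec. 6 gives the matching lower bound for all policies (Theorem 3), and Sec. 7 concludes. Deferred proofs are in the appendices.

**Notation.** We write $[K]=\{1,\dots,K\}$ and $\|v\|_A^2=v^\top Av$. The pseudo-inverse of $A$ is $A^+$, its smallest nonzero eigenvalue is $\lambda^+_{\min}(A)$, and $\preceq$ is the semidefinite order.

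## 2 Related Works

Selection by within-group rank was studied by Kearns, Roth and Wu [13] when all scores are observed. The same rule is known in wireless networks as CDF-based scheduling [11]. The bandit formulation, the combination of ridge regression with empirical ranks, and the random perturbation of the estimate are due to [10]. We know of no later published bound on the fair pseudo-regret. Zhu and Ryzhov [19] study a related offline hiring problem, in which an empirical policy approaches the ideal fair one at rate $n^{-1/2}$. Recent optimal rates for fair contextual bandits [17, 18] concern other notions of fairness and measure regret in reward.

It is well known that plug-in rules have fast rates under a margin condition [2, 14]. For standard linear contextual bandits, Goldenshluger and Zeevi [8] obtain regret of order $\log T$ in this way, with a lower bound of the same order from the van Trees inequality. Bastani, Bayati and Khosravi [3] obtain this order with a greedy policy under covariate diversity. Kannan et al. [12] show that greedy policies may need a warm start. Bennett and Kallus [4] connect efficient estimation to optimal constants for an offline surrogate regret.

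We use these ideas, but the results do not apply directly. A relative rank depends on an unknown distribution as well as on the reward model. Moreover, a GMF policy sees low-ranked candidates with probability exponentially small in $K$, so the usual minimum-eigenvalue argument gives exponentially large constants.

## 3 Group Meritocratic Fairness and the Constant $C^*$

At round $t$ the agent sees a pool $(X_{t,a})_{a\in[K]}$ of vectors in $\mathbb R^d$, with $K\ge2$. It picks $a_t$ and observes $r_t=\langle\mu^*,x_t\rangle+\eta_t$, where $x_t=X_{t,a_t}$. We use the assumptions of [10].

**Assumption 1.**

1. Given the past, the current pool and $a_t$, the noise $\eta_t$ is centred and $R$-subgaussian.
2. Each pool is a copy of $(X_1,\dots,X_K)$ independent of the past, and $\|X_a\|\le L$.
3. The vectors $X_1,\dots,X_K$ are independent.
4. $X_a=B_aY_a+c_a$, where $Y_a$ has a density on $\mathbb R^{d_a}$, $B_a^\top B_a=I$ and $B_a^\top\mu^*\ne0$.

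Let $P_a$ be the law of $X_a$, and set
$$
S(\mu,x)=\{x':\langle\mu,x'\rangle\le\langle\mu,x\rangle\},\qquad u_a(\mu,x)=P_a(S(\mu,x)).
$$
The relative ranks are $U_a=u_a(\mu^*,X_a)$ and $U_{t,a}=u_a(\mu^*,X_{t,a})$. Whenever $B_a^\top\mu\ne0$, the score $\langle\mu,X_a\rangle$ has a density, so $u_a(\mu,X_a)$ is uniform on $[0,1]$. In particular the $U_a$ are i.i.d. uniform.

**Definition 3.1 (Fair pseudo-regret [10]).** $R_F(T)=\sum_{t\le T}(\max_aU_{t,a}-U_{t,a_t})$.

Let $F_a$ and $f_a$ be the CDF and density of $Z_a=\langle\mu^*,X_a\rangle$. The bound of [10] depends on the quantities
$$
M=\max_a\|f_a\|_\infty,\qquad \Sigma=\frac1K\sum_a\mathbb E[X_aX_a^\top],\qquad \kappa=\frac{L^2}{\lambda^+_{\min}(\Sigma)}\ge1,
$$
and requires $M<\infty$. All contexts lie almost surely in the range $\mathcal X$ of $\Sigma$. The projection $\Pi$ onto $\mathcal X$ satisfies $L^2\Pi\preceq\kappa\Sigma$.

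**Definition 3.2.** For $z=\langle\mu^*,x\rangle$ let $g_a(x)=f_a(z)\big(x-\mathbb E[X_a\mid Z_a=z]\big)$. Define
$$
H=(K-1)\sum_a\mathbb E\big[U_a^{K-2}g_a(X_a)g_a(X_a)^\top\big],\qquad \Gamma=\sum_a\mathbb E\big[U_a^{K-1}X_aX_a^\top\big],
$$
and $C^*=\frac{K-1}{2(K+1)}+\frac{\sigma^2}{2}\operatorname{tr}(H\Gamma^+)$.

The GMF policy hires $X_a$ with conditional probability $U_a^{K-1}$, which explains $\Gamma$. Although $\Gamma$ can have exponentially small eigenvalues, the next lemma shows that $C^*$ is only polynomially large. Throughout the paper,
$$
p=\frac1{2\kappa},\quad q=(4\kappa)^{-K},\quad \omega(u)=\max(u,p)^{K-2},\quad \Gamma_p=\sum_a\mathbb E\big[U_a^{K-1}\mathbf 1\{U_a\ge p\}X_aX_a^\top\big].
$$

**Lemma 3.1.** For any events $E_a$ of probability at most $p$,
$$
\sum_a\mathbb E[\mathbf 1_{E_a}X_aX_a^\top]\preceq\frac K2\Sigma\preceq\sum_a\mathbb E[\mathbf 1_{E_a^c}X_aX_a^\top].\tag{1}
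$$
Moreover,
$$
\sum_a\mathbb E[\omega(U_a)X_aX_a^\top]\preceq4\kappa\Gamma_p\preceq 4\kappa\Gamma.\tag{2}
$$
Hence $\Gamma$ has range $\mathcal X$, and $C^*\le\frac12+2K\kappa M^2\sigma^2d$.

*Proof.* Each term on the left of (1) is at most $pL^2\Pi\preceq\Sigma/2$, and the two sums add up to $K\Sigma$. Taking $E_a=\{U_a<p\}$ shows that the left side of (2) is at most $2\sum_a\mathbb E[U_a^{K-2}\mathbf 1\{U_a\ge p\}X_aX_a^\top]\preceq(2/p)\Gamma_p$. A conditional covariance is at most the conditional second moment, so $H\preceq4K\kappa M^2\Gamma$. ∎

**Example.** Let $\mu^*=(1,0,\dots,0)$ and let each $Z_a$ be uniform on an interval of length $1/M$. Let the other $d-1$ coordinates of $X_a$ be centred, independent of $Z_a$, and have a joint density. Then $C^*=\frac{K-1}{2(K+1)}+\frac12K(d-1)M^2\sigma^2$, whatever the value of $\kappa$.

## 4 The Warm Fair-Greedy Policy

Our policy adds a uniform warm-up to Fair-Greedy and uses a smaller perturbation. In *split* mode it keeps the sample splitting of [10]. In *full* mode it uses every past round for both the regression and the ranks.

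> **Algorithm 1 (Warm Fair-Greedy).** Inputs: $\lambda>0$, $\rho\in(0,1]$, an integer $N\ge0$ and a mode. For $t\le\max(N,2)$, choose $a_t$ uniformly. In each later ("greedy") round:
>
> 1. In full mode set $n_t=t-1$ and $I_t=[t-1]$. In split mode set $n_t=\lfloor(t-1)/2\rfloor$ and $I_t=\{n_t+1,\dots,t-1\}$. Let $m_t=|I_t|$.
> 2. With $V_n=\lambda I+\sum_{s\le n}x_sx_s^\top$ and $\gamma_t$ drawn uniformly from the unit ball, compute
> $$\mu_t=V_{n_t}^{-1}\sum_{s\le n_t}r_sx_s+\frac\rho tV_{n_t}^{-1/2}\gamma_t.$$
> 3. Let $\hat P_{t,a}$ be the empirical law of $(X_{s,a})_{s\in I_t}$, and let $\hat u_{t,a}(x)=\hat P_{t,a}(S(\mu_t,x))$.
> 4. Choose $a_t$ uniformly from $\arg\max_a\hat u_{t,a}(X_{t,a})$.

In both modes $n_t,m_t\ge t/4$. Let $\mathbb E_t$ and $\mathbb P_t$ condition on the rounds before $t$ and on $\gamma_t$. Define
$$
G_t=\mathbb E_t[x_tx_t^\top],\qquad \zeta_t=\max_a\sup_{\mu,x}\big|(\hat P_{t,a}-P_a)(S(\mu,x))\big|.
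$$
The error $\zeta_t$ is of order $\sqrt{(d+\log K)/t}$ (Lemma A.2).

**Lemma 4.1 (Demographic parity and exploration).** Under Assumption 1, in every greedy round:

1. in split mode, $\mathbb P(a_t=a)=1/K$;
2. in both modes, $|\mathbb P_t(a_t=a)-1/K|\le2\zeta_t$;
3. in both modes, $\zeta_t\le p/4$ implies $G_t\succeq q\Sigma$.

*Proof.* The perturbation ensures that $B_a^\top\mu_t\neq0$ almost surely. Part 1 is the argument of [10]: given $\mu_t$, each group's scores in rounds $n_t+1,\dots,t$ are i.i.d. and distinct, so the $K$ empirical ranks are i.i.d.

Under $\mathbb P_t$, the variables $W_a=u_a(\mu_t,X_{t,a})$ are i.i.d. uniform. Given $X_{t,a}$, arm $a$ is therefore chosen with probability between $(W_a-2\zeta_t)_+^{K-1}$ and $\min(1,W_a+2\zeta_t)^{K-1}$. Integrating gives part 2. If $\zeta_t\le p/4$ and $W_a\ge p$, this probability is at least $(p/2)^{K-1}\ge q$. Part 3 follows from (1) with $E_a=\{W_a<p\}$. ∎

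The exploration in part 3 is exponentially weak, which is why we add a warm-up. The next result shows that the weakness is real.

**Proposition 4.2** (proof in Appendix B). Fix any hyperparameters $\lambda,\rho$ of the Fair-Greedy policy of [10]. For every large $K$ there is a noiseless instance satisfying Assumption 1, with $d=2$, $L\le3$, $M\le1$, $\lambda_{\min}(\Sigma)\ge0.02$ and $\mu^*$ independent of $K$, on which
$$
\mathbb P\big(R_F(T)\ge T/400\big)\ge3/4\qquad\text{for }T=\lfloor2^K/10\rfloor .
$$

**Remark 4.1.** This contradicts the bound $\tilde O(K^3+\sqrt{dT})$. The first lemma of Appendix C.3 in [10] replaces $\mathbb E[X_{t,a}X_{t,a}^\top\mid\text{past},a_t=a]$ by $\mathbb E[X_aX_a^\top]$. The two differ because $a_t$ depends on $X_{t,a}$. Our proofs do not use that lemma.

## 5 Regret Analysis

We first study a single round, under Assumption 1. A *rule* $\pi$ is a possibly randomized map from the pool to $[K]$. We write $*$ for the GMF rule and $\mathcal R(\pi)=\mathbb E[U_*-U_\pi]$.

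Errors in the ranks are elements $\Delta=(\Delta_a)$ of the Hilbert space $\mathbb L=\prod_aL^2(P_a)$, with $\|\Delta\|^2=\sum_a\mathbb E\Delta_a^2$. We abbreviate $\Delta_a(X_a)$ to $\Delta_a$. A rule is *$\Delta$-greedy* if it maximizes $U_a+\Delta_a$. Put $\ell_\pi(\Delta)=\mathbb E[\Delta_\pi-\Delta_*]$ and
$$
\Psi(\Delta)=\mathbb E\big[\max_a(U_a+\Delta_a)-U_*-\Delta_*\big]=\max_\pi\{\ell_\pi(\Delta)-\mathcal R(\pi)\}\ge0.\tag{3}
$$
The maximum is attained by the $\Delta$-greedy rules.

**Lemma 5.1 (Instant regret is quadratic).**

1. If $\pi$ is $\Delta$-greedy, then
$$\mathcal R(\pi)+\Psi(\Delta)\le8K\sum_a\mathbb E\big[\Delta_a^2\min(1,U_a+2|\Delta_a|)^{K-2}\big]\le8K\|\Delta\|^2.$$
2. For every rule, $|\ell_\pi(\Delta)|\le\sqrt{32K\mathcal R(\pi)}\,\|\Delta\|$.
3. $|\Psi(\Delta)-\Psi(\Delta')|\le16K\max(\|\Delta\|,\|\Delta'\|)\,\|\Delta-\Delta'\|$.
4. For every rule, $\mathbb P(\pi\ne*)\le2\sqrt{K\mathcal R(\pi)}$.

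*Proof.* The left side of part 1 equals $\ell_\pi(\Delta)$. When $\pi\neq*$, let $c\in\{\pi,*\}$ be the index with the larger $|\Delta_c|$. Then $U_*-U_\pi\le\Delta_\pi-\Delta_*\le2|\Delta_c|$. Both $U_c$ and $U_{-c}:=\max_{b\ne c}U_b$ lie in $[U_\pi,U_*]$, so
$$
\Delta_\pi-\Delta_*\le\sum_a2|\Delta_a|\,\mathbf 1\{|U_a-U_{-a}|\le2|\Delta_a|\}.
$$
The variable $U_{-a}$ is independent of $X_a$ and has density $(K-1)u^{K-2}$. This proves part 1.

By (3) and part 1, $s\,\ell_\pi(\Delta)\le\mathcal R(\pi)+8Ks^2\|\Delta\|^2$ for all real $s$, which gives part 2. If $\pi$ is $\Delta$-greedy, then $\Psi(\Delta)-\Psi(\Delta')\le\ell_\pi(\Delta-\Delta')$, so parts 1 and 2 give part 3.

The two largest ranks are within $s$ of each other with probability at most $Ks$. Thus $\mathbb P(\pi\ne*)\le Ks+\mathcal R(\pi)/s$ for all $s>0$, which gives part 4. ∎

To find the exact constant we need the second-order term. For $\xi\in\mathbb L$ let $\psi_a(u)=\mathbb E[\xi_a\mid U_a=u]$, and define the continuous quadratic form
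$$
Q(\xi)=(K-1)\sum_a\mathbb E\big[U_a^{K-2}(\xi_a-\psi_a(U_a))^2\big]+\sum_{a<b}\int_0^1u^{K-2}(\psi_a-\psi_b)^2\,du .
$$

**Lemma 5.2** (proof in Appendix C.1). Let $\epsilon_n\downarrow0$, let $\xi_n\to\xi$ in $\mathbb L$, and let $\pi_n$ be $\epsilon_n\xi_n$-greedy. Then $\epsilon_n^{-2}\Psi(\epsilon_n\xi_n)$ and $\epsilon_n^{-2}\mathcal R(\pi_n)$ both converge to $Q(\xi)/2$.

Next we differentiate the ranks in $\mu$. For smooth densities the formula is familiar from the sensitivity analysis of quantiles [9]. We need it without smoothness.

**Lemma 5.3** (proof in Appendix C.2). For $\|x\|\le L$ and $z=\langle\mu^*,x\rangle$,
$$
P_a\big(S(\mu^*+h,x)\,\triangle\,S(\mu^*,x)\big)\le F_a(z+2L\|h\|)-F_a(z-2L\|h\|).\tag{4}
$$
If $\int f_a^3<\infty$, then $u_a(\mu^*+h,\cdot)-u_a(\mu^*,\cdot)$ has $L^2(P_a)$ norm at most a constant times $\|h\|$. As $h\to0$, it equals $\langle h,g_a\rangle+o(\|h\|)$ in $L^2(P_a)$.

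Since $\mathbb E[g_a\mid U_a]=0$, errors in the model and errors in the CDFs do not interact in $Q$. For $\xi_a=\langle h,g_a\rangle+\psi_a(U_a)$,
$$
Q(\xi)=h^\top Hh+\sum_{a<b}\int_0^1u^{K-2}(\psi_a-\psi_b)^2\,du.\tag{5}
$$

We now state the finite-time bound. For $\delta\in(0,1)$ and real $t\ge1$ let
$$
\beta_t^2=R^2\Big(d\log\big(1+\tfrac{tL^2}\lambda\big)+2\log\tfrac4\delta\Big)+\lambda\|\mu^*\|^2+\rho^2,\qquad b_t=d+\log\tfrac{Kt}\delta+\kappa M^2\beta_t^2 .
$$
Let $\tau$ be the least integer $n\ge2$ with $n\ge C_0K^2\kappa^2b_{n/q}$, where $C_0$ is a sufficiently large universal constant. Since $\log(1/q)=K\log(4\kappa)$,
$$
\tau=\tilde O\Big(K^3\kappa^3d\,\big(1+M^2(R^2+\lambda\|\mu^*\|^2+\rho^2)\big)\Big),
$$
and $\tau$ does not depend on $T$.

**Theorem 1.** Let Assumption 1 hold with $M<\infty$, and run Algorithm 1 in either mode. Set $t_0=N$ if $N\ge\tau$, and $t_0=\lceil2\tau/q\rceil$ otherwise. With probability at least $1-\delta$, simultaneously for all $T\ge1$,
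$$
R_F(T)\le C\big(t_0+K\,b_T\log(eT)\big),
$$
where $C$ is a universal constant.

The proof is in Appendix C.3. It bounds the regret by the estimation error in the $\Gamma_p$ norm, so directions that are rarely observed receive a correspondingly small weight.

For $N=\tau$, and with the same quantities treated as constants as in [10], the bound is $\tilde O(K^3d)+O(Kd\log^2(KT/\delta))$. Split mode also retains the exact parity guarantee of [10]. If no upper bound on $\tau$ is known, the choice $N=\lceil T^{c}\rceil$ for any $c\in(0,1)$ gives $O(T^c+\tau^{1/c}+Kb_T\log(eT))$.

The exact asymptotic regret requires no tuning and allows $M=\infty$.

**Theorem 2.** Let Assumption 1 hold, and let $\int f_a^3<\infty$ for all $a$, which is true if $M<\infty$. Suppose the conditional variance of $\eta_t$ is $\sigma^2$. Then, for any fixed hyperparameters,
$$
\lim_{T\to\infty}\frac{\mathbb ER_F(T)}{\log T}=\begin{cases}C^*&\text{for Algorithm 1 in full mode},\\ 2C^*&\text{for Algorithm 1 in split mode},\\ 2C^*+\rho^2\operatorname{tr}(H)/d^2&\text{for Fair-Greedy [10]}.\end{cases}
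$$
Without the variance condition, the same expressions with $\sigma=R$ bound the limit superior.

The proof is in Appendix C.4.

## 6 A Matching Lower Bound

A policy can have zero regret on one instance by hard-coding it, so a lower bound must involve nearby instances. Fix an instance $(\mu^*,P_1,\dots,P_K)$. Let $\mathcal N_\nu$ be the set of instances $(\mu,P_1',\dots,P_K')$ that satisfy Assumption 1, $\|\mu-\mu^*\|\le\nu$ and $|dP_a'/dP_a-1|\le\nu$.

**Theorem 3.** Let Assumption 1 hold with independent $N(0,\sigma^2)$ noise, $\sigma>0$. Suppose the densities of $\langle\mu,X_a\rangle$ are bounded by some $M'$ for all $\mu$ near $\mu^*$. Then for every $\nu>0$:

1. even among policies that know $T$,
$$\liminf_{T\to\infty}\ \inf_{\text{policies}}\ \sup_{\mathcal N_\nu}\ \frac{\mathbb ER_F(T)}{\log T}\ge C^*;$$
2. every policy that does not depend on $T$ satisfies
$$\sup_{\mathcal N_\nu}\ \limsup_{T\to\infty}\ \frac{\mathbb ER_F(T)}{\log T}\ge C^*.$$

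For Algorithm 1 in full mode, the left side of part 2 tends to $C^*$ as $\nu\to0$.

The density condition holds whenever the $Y_a$ have bounded densities.

*Proof sketch (proof in Appendix D).* A policy with logarithmic regret agrees with the GMF policy in almost all rounds. Its information about $\mu^*$ therefore grows like $t\Gamma/\sigma^2$, however it explores. From the rule it uses at round $t$ we extract an estimator of the instance, whose squared error in the form $Q$ is asymptotically at most twice the loss of the rule. The van Trees inequality then gives $C^*/t$ per round. ∎

## 7 Conclusions and Future Work

The optimal fair pseudo-regret in the setting of [10] is $(C^*+o(1))\log T$. A greedy policy attains it by using all its data for both estimation tasks, and a warm-up makes its finite-time regret polynomial in the problem parameters.

Full mode satisfies demographic parity only up to $\tilde O(\sqrt{d/t})$, whereas split mode satisfies it exactly at twice the regret. We do not know whether exact parity is compatible with the constant $C^*$. We have also not optimized the warm-up length, or the extra logarithm in Theorem 1.

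# Appendices

Appendix A collects standard tools. Appendix B proves Proposition 4.2, Appendix C the results of Sec. 5, and Appendix D the lower bound.

## A Auxiliary Lemmas

**Lemma A.1** ([1, Theorem 2]). With probability at least $1-\delta$, for all $n$,
$$
\Big\|V_n^{-1}\sum_{s\le n}r_sx_s-\mu^*\Big\|_{V_n}\le R\sqrt{d\log(1+nL^2/\lambda)+2\log(1/\delta)}+\sqrt\lambda\|\mu^*\|.
$$

**Lemma A.2** ([5, Sec. 3], [16, Secs. 2.5–2.6]). Let $\hat P_m$ be the empirical law of $m$ i.i.d. draws from a law $P$ on $\mathbb R^d$, and let $S,S'$ range over half-spaces.

1. With probability at least $1-\delta$, $\sup_S|(\hat P_m-P)(S)|\le C\sqrt{(d+\log(1/\delta))/m}$, with $C$ universal.
2. If $\iota_m\to0$, the supremum of $\sqrt m\,|(\hat P_m-P)(S)-(\hat P_m-P)(S')|$ over pairs with $P(S\triangle S')\le\iota_m$ tends to zero in probability.

**Lemma A.3.** With probability at least $1-\delta$, for all $n$,
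$$
\sum_{s\le n}x_sx_s^\top\succeq\frac12\sum_{s\le n}G_s-\kappa\log(d/\delta)\,\Sigma .
$$

*Proof.* Work on $\mathcal X$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\log\mathbb E_se^{-x_sx_s^\top/L^2}\preceq-G_s/(2L^2)$. For symmetric matrices, $A$ fixed and $W$ random, $\mathbb E\operatorname{tr}e^{A+W}\le\operatorname{tr}e^{A+\log\mathbb Ee^W}$ by [15, Corollary 3.3]. Hence $\operatorname{tr}\exp\big(L^{-2}\sum_{s\le n}(G_s/2-x_sx_s^\top)\big)$ is a supermartingale with initial value at most $d$. Apply Ville's maximal inequality and $L^2\Pi\preceq\kappa\Sigma$. ∎

**Lemma A.4** (van Trees inequality [6, 7]). Let $v$ have a compactly supported $C^1$ density $\chi$ with finite information $I_\chi=\int\nabla\chi\nabla\chi^\top/\chi$. Suppose the data have a positive density that is smooth in $v$, with a centred score whose covariance $\mathcal I(v)$ is bounded on the support of $\chi$. Then every bounded estimator $\hat v$ satisfies
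$$
\mathbb E\big[(\hat v-v)(\hat v-v)^\top\big]\succeq\Big(I_\chi+\int\mathcal I\chi\Big)^{-1}.
$$

## B Proof of Proposition 4.2

Fair-Greedy is split mode with $N=0$, with the perturbation in step 2 replaced by $\rho\gamma/(d\sqrt{n_t})$ for a standard Gaussian vector $\gamma$.

Give all groups the same law. With probability $0.99$ a context is *common*, that is, uniform on $[1,2]\times[0,\epsilon]$. Otherwise it is *rare*, that is, uniform on $[0,\epsilon]\times[1,2]$. Let $\mu^*=100(1+\lambda)(1,3)$ and $\epsilon\le0.1$. Then $L\le3$ and $M\le1$, and $\Sigma\to\frac73\operatorname{diag}(0.99,0.01)$ as $\epsilon\to0$. Every rare context has a higher reward than every common one, so common contexts have relative rank at most $0.99$.

Suppose the first $n\in[T]$ selected contexts are common. For $\epsilon=0$ the ridge estimate would be $(y,0)$ with $y\ge100$. By uniform continuity, we can choose $\epsilon>0$, depending on $K$ and $\lambda$, so that its first coordinate is always at least $99$ and its second is at most $1$ in absolute value. With probability at least $0.99$, no coordinate of any perturbation exceeds $9$ in absolute value. When both facts hold, $\mu_{t,1}\ge90$ and $|\mu_{t,2}|\le10$. Then $\mu_t$ scores every common context above every rare one.

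Condition on such a $\mu_t$, and let $k=t-n_t$. In each arm, the position $J_a\in[k]$ of the current score among the scores of rounds $n_t+1,\dots,t$ is uniform and independent of the unordered sample. The arms are independent, and $a_t$ depends only on $(J_a)_a$ and the tie-breaking. So the number $D$ of rare contexts in the sample of arm $a_t$ is $\mathrm{Bin}(k,0.01)$. A rare context is selected only if $\max_aJ_a\le D$, which has probability at most
$$
2^{-K}+\mathbb P(D\ge k/2)\le2^{-K}+2^k(0.01)^{k/2}=2^{-K}+5^{-k}.
$$

For $t=3,4,5,\dots$ the values of $k$ are $2,3,3,4,4,\dots$, so the terms $5^{-k}$ sum to at most $0.06$. The first two rounds select a rare context with probability at most $0.02$. A union bound over the first rare selection shows that one occurs by time $T$ with probability at most $0.02+0.01+0.06+T2^{-K}\le0.19$.

By Markov's inequality, with probability at least $1-2(0.995)^K$ at least half of the pools contain a rank above $0.995$. Selecting a common context from such a pool costs at least $0.005$. For large $K$ the claim follows. ∎

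## C Proofs of Results in Sec. 5

For Algorithm 1 we write
$$
h_t=\Pi(\mu_t-\mu^*),\qquad \Delta_{t,a}=\hat u_{t,a}-u_a(\mu^*,\cdot),\qquad \mathcal R_t=\mathbb E_t\big[\max_aU_{t,a}-U_{t,a_t}\big].
$$
A greedy round uses a $\Delta_t$-greedy rule, whose loss is $\mathcal R_t$. Note that $\Pi$ commutes with $V_n$.

### C.1 Proof of Lemma 5.2

By Lemma 5.1(3), the maps $\xi\mapsto\epsilon^{-2}\Psi(\epsilon\xi)$ are Lipschitz on bounded sets, uniformly in $\epsilon$. For the first limit it therefore suffices to treat a fixed $\xi$ whose components take finitely many values $y_i\in[-y,y]$. Let $p_{a,i}(u)=\mathbb P(\xi_a=y_i\mid U_a=u)$ on $[0,1]$, and let it be zero elsewhere.

The integrand of $\Psi(\epsilon\xi)$ is at most $2y\epsilon$. It is determined by the two highest-ranked arms unless the three highest ranks lie within $2y\epsilon$, an event of probability $O(\epsilon^2)$. Writing the two highest ranks as $u$ and $u-\epsilon s$ gives
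$$
\frac{\Psi(\epsilon\xi)}{\epsilon^2}=\sum_{a\ne b}\sum_{i,j}\int_0^\infty(y_j-y_i-s)_+\int_0^1p_{a,i}(u)\,p_{b,j}(u-\epsilon s)(u-\epsilon s)^{K-2}\,du\,ds+O(\epsilon).
$$
Translation is continuous in $L^1$, so the limit is
$$
\frac12\sum_{a<b}\int_0^1u^{K-2}\sum_{i,j}(y_i-y_j)^2p_{a,i}(u)p_{b,j}(u)\,du.
$$
The inner sum is the sum of the two conditional variances and $(\psi_a(u)-\psi_b(u))^2$. The limit is thus $Q(\xi)/2$.

Now let $\Delta_n=\epsilon_n\xi_n$. By (3), $\Psi(s\Delta_n)\ge\Psi(\Delta_n)+(s-1)\ell_{\pi_n}(\Delta_n)$. Divide by $\epsilon_n^2$, let $n\to\infty$, and then let $s\to1$ from each side. This gives $\epsilon_n^{-2}\ell_{\pi_n}(\Delta_n)\to Q(\xi)$. The second limit follows from $\mathcal R(\pi_n)=\ell_{\pi_n}(\Delta_n)-\Psi(\Delta_n)$. ∎

### C.2 Proof of Lemma 5.3

A context $x'$ in the symmetric difference satisfies $|\langle\mu^*,x'\rangle-z|\le|\langle h,x-x'\rangle|\le2L\|h\|$. This proves (4).

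The right side of (4) is at most $4L\|h\|f_a^\sharp(z)$, where $f_a^\sharp$ is the Hardy–Littlewood maximal function of $f_a$. By Hölder's inequality and the maximal theorem,
$$
\mathbb Ef_a^\sharp(Z_a)^2\le\|f_a^\sharp\|_3^2\|f_a\|_3<\infty.
$$
This proves the norm bound. By dominated convergence, it remains to prove the expansion for $P_a$-almost every $x$.

Partition the ball of radius $L$ into finitely many Borel cells $D_j$ of diameter at most $\iota$, and pick $y_j\in D_j$. The function $F^j(z)=\mathbb P(Z_a\le z,X_a\in D_j)$ has derivative $f_a(z)\mathbb P(X_a\in D_j\mid Z_a=z)$ for almost every $z$. Moreover, $u_a(\mu^*+h,x)$ lies between the two numbers
$$
\sum_jF^j\big(z+\langle h,x-y_j\rangle\pm\iota\|h\|\big).
$$
Hence, for $z$ outside a null set,
$$
\limsup_{h\to0}\frac{|u_a(\mu^*+h,x)-u_a(\mu^*,x)-\langle h,g_a(x)\rangle|}{\|h\|}\le2\iota f_a(z).
$$
Let $\iota\to0$ along a sequence. ∎

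### C.3 Proof of Theorem 1

Here $C$ denotes universal constants that do not depend on $C_0$. Each of the following holds with probability at least $1-\delta/4$, for all greedy rounds $t$ and all $n,T$:

- (a) $\|h_t\|_{V_{n_t}}^2\le3\beta_t^2$, by Lemma A.1.
- (b) $\zeta_t^2\le Cb_t/t$, by Lemma A.2(1) at level $\delta/(4Kt^2)$ and a union bound.
- (c) The conclusion of Lemma A.3 at level $\delta/4$.
- (d) $R_F(T)\le2\sum_{t\le T}\mathcal R_t+\log(4/\delta)$. Indeed, $e^y\le1+2y$ on $[0,1]$, so $\exp(R_F(T)-2\sum_{t\le T}\mathcal R_t)$ is a supermartingale.

Fix an outcome on which all four hold. The expectations below are over a fresh pool, with $\mu_t$ and $\hat u_{t,a}$ held fixed. We use that $b_t$ increases and $b_t/t$ decreases.

**Step 1: a crude bound on the design.** For $C_0$ large, (b) gives $\zeta_s\le p/(4K)$ in every greedy round $s\ge\tau$. In those rounds $G_s\succeq q\Sigma$ by Lemma 4.1, while $G_s=\Sigma$ during the warm-up. In both cases of the definition of $t_0$, it follows that $\sum_{s\le n}G_s\succeq\max(\tau,qn/2)\Sigma$ for $n\ge t_0$. Since $\tau\ge4\kappa\log(4d/\delta)$, (c) yields
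$$
V_n\succeq\frac14\sum_{s\le n}G_s\qquad(n\ge t_0).\tag{6}
$$

**Step 2: uniform accuracy of the ranks.** Let $t\ge4t_0$. By (6), $V_{n_t}\succeq\max(\tau,qt)\Sigma/32$. Put $w_a=M|\langle h_t,X_a\rangle|$. By (a),
$$
w_a^2\le\kappa M^2\|h_t\|_\Sigma^2\le\frac{96\,b_t}{\max(\tau,qt)}\le\frac{96\,b_{\tau/q}}{\tau}\le\Big(\frac p{16K}\Big)^2
$$
for $C_0$ large.

Let $W_a=u_a(\mu_t,X_a)$, and let primes denote an independent copy of $X_a$. Since $F_a$ is $M$-Lipschitz, $\mu_t$ and $\mu^*$ can order $X_a$ and $X_a'$ differently only if $|U_a-U_a'|\le w_a+w_a'$. Therefore
$$
|W_a-U_a|\le\mathbb P\big(|U_a-U_a'|\le w_a+w_a'\mid X_a\big)\le\frac p{4K}.\tag{7}
$$
Together with the bound on $\zeta_t$, this gives $|\Delta_{t,a}|\le p/(2K)$.

**Step 3: a sharp bound on the design.** Let $t\ge4t_0$. Given $X_a$ with $U_a\ge p$, arm $a$ is chosen with probability at least $(U_a-p/K)^{K-1}\ge U_a^{K-1}/e$. So $G_t\succeq\Gamma_p/e$. For $t\ge32t_0$ we have $n_t-4t_0\ge t/8$, and (6) and (a) give
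$$
\|h_t\|_{\Gamma_p}^2\le C\beta_t^2/t.\tag{8}
$$

**Step 4: the instant regret.** Let $t\ge32t_0$. If $|u-u'|\le p/K$, then $\omega(u')\le e\,\omega(u)$. Also $\sum_a\mathbb E\omega(U_a)\le\frac K{K-1}+Kp^{K-1}\le3$. Lemma 5.1(1) thus gives
$$
\mathcal R_t\le CK\Big(\zeta_t^2+\sum_a\mathbb E\big[\omega(U_a)(W_a-U_a)^2\big]\Big).
$$
Take three independent copies $(U^{(i)},w^{(i)})$ of $(U_a,w_a)$. By the first inequality in (7),
$$
\mathbb E\big[\omega(U_a)(W_a-U_a)^2\big]\le\mathbb E\Big[\omega(U^{(1)})\,\mathbf 1\big\{|U^{(1)}-U^{(j)}|\le w^{(1)}+w^{(j)}\text{ for }j=2,3\big\}\Big].
$$
On this event, let $i$ index the largest $w^{(i)}$. The other two ranks lie within $4w^{(i)}\le p/K$ of $U^{(i)}$, so $\omega(U^{(1)})\le e\,\omega(U^{(i)})$. For a fixed $i$, given copy $i$, the other two ranks are that close with probability at most $(8w^{(i)})^2$. Summing over $i$ bounds the right side by $192e\,\mathbb E[\omega(U_a)w_a^2]$.

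Using (2), (8) and (b), we conclude that
$$
\mathcal R_t\le CK\big(\zeta_t^2+\kappa M^2\|h_t\|^2_{\Gamma_p}\big)\le CKb_t/t.
$$
Bound $\mathcal R_t$ by $1$ for $t<32t_0$, sum over $t$, and apply (d). ∎

### C.4 Proof of Theorem 2

Constants may now depend on the instance and the hyperparameters. Let $\alpha=1$ in full mode and $\alpha=1/2$ in split mode, so that $n_t/t\to\alpha$ and $m_t/t\to\alpha$. With $\Xi_n=\sum_{s\le n}\eta_sx_s$,
$$
h_t=V_{n_t}^{-1}(\Xi_{n_t}-\lambda\Pi\mu^*)+O(1/t).\tag{9}
$$

**Step 1: moments.** By Lemma A.2(1), $\zeta_s\le p/4$ for all $s\in[t/8,t/4]$, except with probability exponentially small in $t$. Apply Lemma 4.1(3), and Lemma A.3 with $\delta=e^{-c't}$ for a small $c'>0$. They show that, for some $c>0$, the event $E_t=\{V_{n_t}\succeq ct\Sigma\}$ fails with exponentially small probability. By (9),
$$
\|h_t\|\le C(1+\|\Xi_{n_t}\|)(t^{-1}+\mathbf 1_{E_t^c}).
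$$
The coordinates of $\Xi_n$ are $RL\sqrt n$-subgaussian, so $\mathbb E\|h_t\|^4=O(t^{-2})$. Lemmas 5.3 and A.2(1) then give $\mathbb E\|\Delta_t\|^4=O(t^{-2})$. By Lemma 5.1(1), the variables $t\mathcal R_t$ have bounded second moments.

**Step 2: the regression error.** By Step 1 and Lemma 5.1(4), the expected number of non-GMF choices in $n$ rounds is $O(\sqrt n)$. The contexts chosen by the GMF policy are i.i.d. with second moment $\Gamma$, so $V_n/n\to\Gamma$ in probability and in mean. As $\Gamma$ is invertible on $\mathcal X$, (9) gives
$$
\sqrt t\,h_t=v_t+o_P(1),\qquad v_t=\frac{\Gamma^+\Xi_{n_t}}{\alpha\sqrt t}.
$$
Since $\mathbb E[\Xi_n\Xi_n^\top]=\sigma^2\mathbb E[V_n-\lambda I]$, we obtain $\mathbb E[v_tv_t^\top]\to\sigma^2\Gamma^+/\alpha$.

**Step 3: the rank error.** Decompose
$$
\Delta_{t,a}(x)=\big[u_a(\mu_t,x)-u_a(\mu^*,x)\big]+(\hat P_{t,a}-P_a)(S(\mu_t,x)).
$$
By (4) and the uniform continuity of $F_a$, the measure $P_a(S(\mu_t,x)\triangle S(\mu^*,x))$ tends to zero in probability, uniformly over $x$ in the support of $P_a$. Lemma A.2(2) therefore lets us replace $\mu_t$ by $\mu^*$ in the second term, at a cost $o_P(t^{-1/2})$. That lemma is uniform over half-spaces, so it applies even when $\mu_t$ depends on $\hat P_{t,a}$.

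Applying Lemma 5.3 to the first term gives $\|\sqrt t\,\Delta_t-\xi_t\|\to0$ in probability, where
$$
\xi_{t,a}=\langle v_t,g_a\rangle+\psi_{t,a}(U_a),\qquad \psi_{t,a}(u)=\frac{\sqrt t}{m_t}\sum_{s\in I_t}\big(\mathbf 1\{U_{s,a}\le u\}-u\big).
$$
The sequence $(\xi_t)$ is tight in $\mathbb L$. Indeed, $v_t$ is finite-dimensional with bounded moments, and $\psi_{t,a}$ converges in law in $L^2[0,1]$ by Donsker's theorem.

**Step 4: the limit.** By a subsequence argument, the convergence in Lemma 5.2 is uniform over $\xi$ in a compact set and over $\xi_n$ at a vanishing distance from $\xi$. Tightness then gives $t\mathcal R_t-Q(\xi_t)/2\to0$ in probability. Both terms have bounded second moments, so the convergence also holds in mean.

The processes $\psi_{t,a}$ are centred and independent across $a$, with variance $(t/m_t)u(1-u)$. By (5),
$$
\mathbb EQ(\xi_t)=\mathbb E[v_t^\top Hv_t]+K(K-1)\frac t{m_t}\int_0^1u^{K-1}(1-u)\,du\ \longrightarrow\ \frac1\alpha\Big(\sigma^2\operatorname{tr}(H\Gamma^+)+\frac{K-1}{K+1}\Big).
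$$
Hence $t\,\mathbb E\mathcal R_t\to C^*/\alpha$. Summing over $t$ proves the first two cases.

For Fair-Greedy, the term $O(1/t)$ in (9) becomes $\rho\Pi\gamma/(d\sqrt{n_t})$, with $\gamma$ standard Gaussian and independent of $\Xi_{n_t}$. Lemma 4.1 and the moment bounds are unaffected. The vector $v_t$ gains the term $\sqrt2\rho\Pi\gamma/d$, which adds $\rho^2\operatorname{tr}(H)/d^2$ to the limit.

Finally, the variance condition was used only to compute $\mathbb E[\Xi_n\Xi_n^\top]$. This matrix is always at most $R^2\mathbb E[V_n-\lambda I]$. ∎

## D Proof of Theorem 3

**Lemma D.1 (Continuity).** Let primes refer to an instance in $\mathcal N_\nu$ with reward vector $\mu$. As $\nu\to0$, uniformly over such instances, $u_a'(\mu,\cdot)\to u_a(\mu^*,\cdot)$ uniformly on $\{\|x\|\le L\}$, $H'\to H$ and $\Gamma'\to\Gamma$.

*Proof.* The first claim follows from (4), and it implies $\Gamma'\to\Gamma$. For $H$ it suffices to show that $g_a'\to g_a$ in $L^1(P_a)$, because these functions are uniformly bounded.

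Write $g_a'(x)=f_a'(z')x-k_a'(z')$ with $z'=\langle\mu,x\rangle$. Here $f_a'$ and $k_a'$ are the densities of the images of $P_a'(dx)$ and $xP_a'(dx)$ under $x\mapsto\langle\mu,x\rangle$. In the coordinates $x=B_ay+c_a$, these two measures have densities that converge in $L^1(\mathbb R^{d_a})$. Taking the image is a contraction in $L^1$. On continuous compactly supported densities it is also continuous in $\mu$ at $\mu^*$, since $B_a^\top\mu^*\ne0$. By approximation, $f_a'\to f_a$ and $k_a'\to k_a$ in $L^1(\mathbb R)$.

Let $Z'=\langle\mu,X_a\rangle$ with $X_a\sim P_a$. For any continuous compactly supported $\phi$,
$$
\mathbb E|f_a'(Z')-f_a(Z_a)|\le M'\|f_a'-\phi\|_1+\mathbb E|\phi(Z')-\phi(Z_a)|+M'\|\phi-f_a\|_1.
$$
Choosing $\phi$ close to $f_a$ shows that the left side tends to zero. The same argument applies to $k_a'$. ∎

For small $\nu$, all instances in $\mathcal N_\nu$ have bounded reward densities and the same space $\mathcal X$. Lemma D.1 and Theorem 2 therefore prove the last assertion of Theorem 3. For the two lower bounds, fix $\nu>0$ and $0<c_0<C^*$.

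### D.1 A parametric family

Let $\varphi_a(x)=\big(\sqrt2\cos(\pi j\,u_a(\mu^*,x))\big)_{j\le J}$. Under $P_a$ this vector is centred with identity covariance. For small $\theta=(\theta_0,\theta_1,\dots,\theta_K)\in\mathcal X\times(\mathbb R^J)^K$, consider the instance
$$
\mu^\theta=\mu^*+\theta_0,\qquad dP_a^\theta=(1+\langle\theta_a,\varphi_a\rangle)\,dP_a .
$$
It lies in $\mathcal N_\nu$ and has reward densities at most $2M'$. We mark its associated quantities by $\theta$. By (4), its rank functions $u_a^\theta(x)=P_a^\theta(S(\mu^\theta,x))$ are Lipschitz in $\theta$, uniformly over $\|x\|\le L$.

Let $\Phi_a^\theta(u)=\int\mathbf 1\{u_a^\theta\le u\}\varphi_a\,dP_a$. For a direction $v=(v_0,\dots,v_K)$ and $S'=S(\mu^\theta+\epsilon v_0,x)$ we have
$$
u_a^{\theta+\epsilon v}(x)=P_a^\theta(S')+\epsilon\int_{S'}\langle v_a,\varphi_a\rangle\,dP_a.
$$
Lemma 5.3 at the instance $\theta$ thus gives, in $\mathbb L$ and uniformly over bounded $v$,
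$$
u^{\theta+\epsilon v}-u^\theta=\epsilon D_\theta v+o(\epsilon),\qquad (D_\theta v)_a=\langle v_0,g_a^\theta\rangle+\langle v_a,\Phi_a^\theta(u_a^\theta)\rangle.\tag{10}
$$
Define the symmetric matrix $A_\theta$ by $v^\top A_\theta v=Q_\theta(D_\theta v)$. By (5),
$$
v^\top A_\theta v=v_0^\top H_\theta v_0+\sum_{a<b}\int_0^1u^{K-2}\big(\langle v_a,\Phi_a^\theta\rangle-\langle v_b,\Phi_b^\theta\rangle\big)^2du.
$$
Let $\mathcal I_\theta$ be block diagonal. Its first block is $\Gamma_\theta/\sigma^2$ on $\mathcal X$, and its other blocks are $\int\varphi_a\varphi_a^\top(1+\langle\theta_a,\varphi_a\rangle)^{-1}dP_a$. The matrix $\mathcal I_\theta$ is continuous in $\theta$, and $A_\theta$ is continuous at $0$ by Lemma D.1.

At $\theta=0$ all the $\Phi_a^\theta$ equal $\Phi(u)=\big(\int_0^u\sqrt2\cos(\pi js)\,ds\big)_{j\le J}$, and
$$
\operatorname{tr}(A_0\mathcal I_0^{-1})=\sigma^2\operatorname{tr}(H\Gamma^+)+K(K-1)\int_0^1u^{K-2}\|\Phi(u)\|^2du .
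$$
Parseval's identity for $\mathbf 1_{[0,u]}$ shows that $\|\Phi(u)\|^2\uparrow u-u^2$ as $J\to\infty$. So this trace tends to $2C^*$. Fix $J$ such that it exceeds $2c_0$.

The density $\chi(v)\propto(1-\|v\|^2/s^2)_+^4$ is supported on a ball $\mathcal K$ and has $I_\chi=O(s^{-2})$. Choose $s$ large, and then a small open ball $\Theta$ around $0$, so that
$$
\tfrac12\operatorname{tr}\big(A_\theta(\mathcal I_\theta+I_\chi)^{-1}\big)\ge c_0\qquad\text{for all }\theta\in\Theta.\tag{11}
$$

For any policy, the expected loss in each round is continuous in $\theta$. This follows from Scheffé's lemma, because the likelihood ratios are continuous and the ranks are uniformly Lipschitz in $\theta$.

### D.2 One round

**Lemma D.2.** Let $\mathcal B\subseteq\Theta$ be an open ball and let $t_n\to\infty$. Consider a sequence of policies, the $n$-th of which has $\sup_{\theta\in\mathcal B}\mathbb E_\theta R_F(t_n)=o(t_n)$. Let $\varrho_n(\theta)$ be its expected loss in round $t_n$. Then, for every $\theta\in\mathcal B$,
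$$
\liminf_n\ t_n\int\varrho_n(\theta+v/\sqrt{t_n})\,\chi(v)\,dv\ge c_0 .
$$

*Proof.* Let $\epsilon=t_n^{-1/2}$ and $\Delta^v=u^{\theta+\epsilon v}-u^\theta$. The symbols $\mathcal R,\ell_\pi,\Psi$ refer to the instance $\theta$.

*From a rule to an estimator.* For any rule $\pi$ put
$$
\Lambda_\pi(v)=\epsilon^{-2}\,\mathbb E_\theta\big[\max_au_a^{\theta+\epsilon v}-u_\pi^{\theta+\epsilon v}\big]=\epsilon^{-2}\big(\mathcal R(\pi)-\ell_\pi(\Delta^v)+\Psi(\Delta^v)\big)\ge0 .
$$
The laws of the pool under $\theta+\epsilon v$ and $\theta$ have density ratio $1+O(\epsilon)$. So the loss of $\pi$ in the instance $\theta+\epsilon v$ is at least $(1-O(\epsilon))\epsilon^2\Lambda_\pi(v)$.

Let $y=\mathcal R(\pi)/\epsilon^2$, and define the convex quadratic
$$
\bar\Lambda_\pi(v)=y-\epsilon^{-1}\ell_\pi(D_\theta v)+\tfrac12v^\top A_\theta v .
$$
By (10), Lemma 5.1(2) and Lemma 5.2, there are $\iota_n\to0$ and $C<\infty$ such that, for all rules and all $v\in\mathcal K$,
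$$
|\Lambda_\pi(v)-\bar\Lambda_\pi(v)|\le\iota_n(1+\sqrt y),\qquad \Lambda_\pi(v)\ge y-C\sqrt y .
$$
The second inequality and $\Lambda_\pi\ge0$ imply $\sqrt y\le C+1+\Lambda_\pi(v)$.

Let $\hat v(\pi)$ be the least-norm minimizer of $\bar\Lambda_\pi$ on $\mathcal K$. First-order optimality gives $\bar\Lambda_\pi(v)\ge\bar\Lambda_\pi(\hat v)+\frac12\|v-\hat v\|_{A_\theta}^2$. Since $\Lambda_\pi(\hat v)\ge0$, we also have $\bar\Lambda_\pi(\hat v)\ge-\iota_n(1+\sqrt y)$. Combining these bounds,
$$
(1+2\iota_n)\Lambda_\pi(v)\ge\tfrac12\|v-\hat v(\pi)\|^2_{A_\theta}-2\iota_n(C+2).\tag{12}
$$
The rule used in round $t_n$ is determined by the earlier rounds and the policy's internal randomness. So $\hat v$ is an estimator of $v$ from those data.

*The information.* The policy's choices contribute no factor depending on $v$ to the likelihood. At $\theta'=\theta+\epsilon v$, the score for $v$ has the blocks
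$$
\frac\epsilon{\sigma^2}\sum_{s<t_n}\eta_sx_s\qquad\text{and}\qquad\epsilon\sum_{s<t_n}\frac{\varphi_a(X_{s,a})}{1+\langle\theta_a',\varphi_a(X_{s,a})\rangle},\quad a\in[K].
$$
Revealing each round's contexts one at a time, and then its noise, makes all the summands martingale differences. Hence the information matrix is block diagonal, with first block $\epsilon^2\sigma^{-2}\sum_{s<t_n}\mathbb E_{\theta'}[x_sx_s^\top]$.

By Lemma 5.1(4) and the Cauchy–Schwarz inequality, the expected number of non-GMF choices is at most $2\sqrt{Kt_n\mathbb E_{\theta'}R_F(t_n)}=o(t_n)$. So the information matrix converges to $\mathcal I_\theta$, uniformly over $v\in\mathcal K$. Lemma A.4, (12) and (11) finish the proof. ∎

### D.3 All rounds

We claim that every open ball $\mathcal B\subseteq\Theta$ satisfies
$$
\liminf_{T\to\infty}\ \inf_{\text{policies}}\ \sup_{\theta\in\mathcal B}\ \frac{\mathbb E_\theta R_F(T)}{\log T}\ge c_0.\tag{13}
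$$
Otherwise there are $c_1<c_0$, horizons $T_n\to\infty$ and policies with $\sup_{\mathcal B}\mathbb E_\theta R_F(T_n)\le c_1\log T_n$. The sum of $1/t$ over $\log^2T_n\le t\le T_n$ is $(1-o(1))\log T_n$. So some round $t_n$ in this range has
$$
t_n\int_{\mathcal B}\varrho_n(\theta)\,d\theta\le(c_1+o(1))\operatorname{vol}(\mathcal B).
$$
Since $\log T_n=o(t_n)$, Lemma D.2 applies. For a smaller concentric ball $\mathcal B'$ and large $n$,
$$
\int_{\mathcal B'}\int\varrho_n(\theta+v/\sqrt{t_n})\chi(v)\,dv\,d\theta\le\int_{\mathcal B}\varrho_n(\theta)\,d\theta .
$$
Fatou's lemma gives $c_0\operatorname{vol}(\mathcal B')\le c_1\operatorname{vol}(\mathcal B)$, which is false when $\mathcal B'$ is close to $\mathcal B$. This proves (13). Letting $c_0\uparrow C^*$ proves part 1.

For part 2, suppose that some policy has $\sup_{\mathcal N_\nu}\limsup_T\mathbb ER_F(T)/\log T<c_1<c_0<C^*$. The relatively closed sets
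$$
\{\theta\in\Theta:\ \mathbb E_\theta R_F(T)\le c_1\log T\text{ for all }T\ge k\},\qquad k\ge2,
$$
then cover $\Theta$. By Baire's theorem one of them contains an open ball, which contradicts (13). ∎
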